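\documentclass{article}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon_0}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\OP}{\mathcal O_{\mathbb P}}
\newcommand{\ts}{\tilde s}
\newcommand{\Opt}{\mathrm{Opt}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}

\title{A Short Proof of the Generalization Bound\\ for Surrogate Policies in Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
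A surrogate policy answers an instance of a hard combinatorial problem by passing a learned direction to a linear oracle. Aubin-Frankowski, De Castro, Parmentier and Rudi studied such policies when they are smoothed by Gaussian noise of scale $\la$ and trained by kernel Sum-of-Squares (k-SoS). They bounded the excess risk by $(i)$ a perturbation bias, $(ii)$ a statistical error and $(iii)$ an optimization error. We give a short, self-contained proof whose main tools are Taylor's formula and the inequalities of Markov, Hoeffding and Cauchy--Schwarz. In particular, the k-SoS guarantee, which the original proof imports, is obtained by polynomial interpolation at a single point, the minimizer. The argument removes the logarithmic factors from $(i)$ and $(iii)$ and, for small $\la$, replaces $1/\la$ by $\sqrt{\log(1/\la)}$ in $(ii)$. We also show that a trace estimate originally used to track $\la$ in $(iii)$ can fail, and we prove a substitute.
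\end{abstract}

\section{Introduction}

\subsection{Learning a policy through a linear oracle}
We are given random instances $x$ of the problem
\begin{equation}\label{eq:hard}
\min_{y\in\cY(x)} f^0(y,x),
\end{equation}
where $\cY(x)\subset\R^{d(x)}$ is finite and $f^0$ is a bounded black-box cost. A surrogate policy computes a direction $\psi_w(x)\in\R^{d(x)}$ and returns a maximizer of $\langle y,\psi_w(x)\rangle$ over $\cY(x)$. The resulting cost is a step function of the direction. To learn the parameter $w$, one therefore adds noise of scale $\la$ to the direction, averages the cost over $n$ instances, and minimizes this smooth average from $M$ of its values. Theorem~1 of \citet{ADPR}, a paper we call ADPR, bounds the excess risk of the result in terms of $\la$, $n$ and $M$. Our aim is to prove that bound by elementary means.

\subsection{Discussion on the choices made in the proof}

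\paragraph{Why is no tail estimate needed for the bias?}
The noise can change the output of the oracle only if its length reaches a certain radius $\rho$. ADPR bound the probability of this event by truncating $\rho$, proving a chi-square tail bound and tuning the truncation level. When the reference risk is itself perturbed, they also use Anderson's lemma and a sum over pairs of solutions. We apply Markov's inequality to the noise instead. When the reference risk is perturbed, its loss is Lipschitz and no geometry is required.

\paragraph{Why is Hoeffding's inequality enough?}
ADPR bound the mean of a supremum with Orlicz norms and Dudley's integral, then invoke a concentration theorem for suprema. One union bound over dyadic nets does both jobs.

\paragraph{Why look at one point only?}
The k-SoS guarantee is the deepest ingredient. ADPR take it from \citet{RMB}, who control the whole parameter set through the fill distance of the queries and an inequality for functions with scattered zeros. But control is needed only at the minimizer, and the minimizer does not depend on the queries. It is thus enough that a fixed number of small balls near it each receive a query. This is our main simplification.

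\subsection{Related works}

\paragraph{Perturbed policies.}
The model, the radius $\rho$, the comparison of the noise with $\rho$, and the three-term decomposition are those of ADPR. Their result is surveyed by \citet{Survey}, and we are aware of no other proof of it. Perturbed oracles were developed for learning by \citet{Berthet}. \citet{Parmentier} obtained a statistical rate $1/(\la\sqrt n)$ when the noise is added to $w$. Lemma~\ref{lem:gauss} is a standard fact on Gaussian smoothing, and ADPR use it too. Section~\ref{sec:stat} is the classical chaining of Kolmogorov and \citet{Dudley}, written out directly.

\paragraph{Kernel Sum-of-Squares.}
The method is due to \citet{RMB}. So is the plan of bounding its overshoot by the trace of the solution and absorbing that trace with the penalty. Local polynomial reproduction is a standard device \citep{Wendland}. \citet{WBR} estimate squares through the $L^1$ norm of the Fourier transform, as we do, for a different relaxation. \citet{KS} showed, for approximation in $L^q$, that random points need not cost the logarithm present in their fill distance.

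\subsection{Contributions}
We prove the three estimates behind the theorem of ADPR for the same estimator, under the same hypotheses, and without using any result of ADPR or of \citet{RMB}. Each comes out somewhat stronger. The dependence of the k-SoS constant on $\la$ needs a correction, whose exact scope is given after Theorem~\ref{thm:main}.

\subsection{Outline and notation}
Section~\ref{sec:model} defines the model and states the theorem. Section~\ref{sec:results} lists the conditions and proves the three estimates.

The parameter set $\cW\subset\R^p$ is compact, with diameter $D$. We write $|\cdot|$ for the Euclidean norm, $\omega=\sup f^0-\inf f^0$, $\bar d=\max_x d(x)$, and $|u|_j=\max_{|\alpha|=j}\sup_{\cW}|\partial^\alpha u|$. All maps are measurable, and $C$ may change from line to line. We write $U\le\OP(a)$ if, for each $\delta\in(0,1)$, there is $C_\delta$ such that $\PP(U>C_\delta a)\le\delta$ for all $n$ and all large $M$. Our constants $C_\delta$ are uniform over $\la$ in any bounded interval.

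\section{The policy model and its guarantees}\label{sec:model}

\subsection{The perturbed oracle}
Fix an instance $x$ and a direction $\theta\in\R^{d(x)}$. Let $Z\sim\mathcal N(0,\mathrm{Id}/d(x))$, so that $\E|Z|^2=1$. For $\la>0$, let $Y_\la$ be the almost surely unique maximizer of $\langle y,\theta+\la Z\rangle$ over $\cY(x)$. Let $Y_0$ be the maximizer of $\langle y,\theta\rangle$, with ties broken in favor of the largest $\langle y,Z\rangle$. The loss of the direction $\theta$ is
\[
g_{\la,x}(\theta)=\E_Z f^0(Y_\la,x),\qquad \la\ge0 .
\]
The \emph{internal radius} $\rho_x(\theta)\in(0,\infty]$ is the supremum of the $t$ such that every direction within distance $t$ of $\theta$ shares a maximizer with $\theta$. Almost surely,
\begin{equation}\label{eq:stable}
\la|Z|<\rho_x(\theta)\quad\Longrightarrow\quad Y_\la=Y_0 .
\end{equation}
Indeed, $Y_\la$ is then one of the maximizers at $\theta$. Since $\langle y,\theta\rangle$ is constant on these, $Y_\la$ maximizes $\langle y,Z\rangle$ among them. The same argument shows that $Y_0$ has the law of the maximizer at a uniform point of the ball $B(\theta,\rho_x(\theta))$, which is how ADPR resolve ties.

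\subsection{The risks and the estimator}
Let $X,X_1,\dots,X_n$ be i.i.d.\ instances, and set
\[
\cR_\la(w)=\E\, g_{\la,X}(\psi_w(X)),\qquad
\cR_{n,\la}(w)=\frac1n\sum_{i=1}^n g_{\la,X_i}(\psi_w(X_i)).
\]
Performance is measured by $\cR_{\eps}$ for a reference level $\eps\ge0$. The optimal cost is $\cR^\star=\E\min_y f^0(y,X)$, and the misspecification error is $\mathcal E_{\eps}=\inf_\cW\cR_{\eps}-\cR^\star$.

Fix $s>p/2$, and put $\ts=s-p/2$ and $k=\lceil\ts\rceil$. Let $H$ be the reproducing kernel Hilbert space of the Sobolev kernel of order $s$ on $\cW$. It consists of the real functions
\begin{equation}\label{eq:sobolev}
u(w)=\int_{\R^p}\hat u(\xi)e^{i\langle\xi,w\rangle}d\xi,\qquad
\|u\|_H^2=\min\int_{\R^p}|\hat u(\xi)|^2(1+|\xi|^2)^s\,d\xi<\infty ,
\end{equation}
where the minimum is over the $\hat u$ that represent $u$ on $\cW$. An equivalent Hilbert norm would change only constants. Let $\phi$ be the feature map of $H$. For a positive semidefinite operator $A$ of finite trace, the spectral theorem gives $u_1,u_2,\ldots\in H$ with
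\begin{equation}\label{eq:sos}
q_A(w):=\langle\phi(w),A\phi(w)\rangle_H=\sum_j u_j(w)^2,\qquad \tr A=\sum_j\|u_j\|_H^2 .
\end{equation}
The k-SoS method draws queries $\tilde w_1,\dots,\tilde w_M$ uniformly in $\cW$, independently of each other and of the instances. For a penalty $\mu>0$, called $\la_\phi$ in ADPR, it solves
\begin{equation}\label{eq:sdp}
\max_{c\in\R,\ A\succeq0}\ c-\mu\tr A
\quad\text{subject to}\quad
\cR_{n,\la}(\tilde w_m)-c=q_A(\tilde w_m),\quad 1\le m\le M .
\end{equation}
It returns a solution $(\hat c,\hat A)$, the value $\hat V=\hat c-\mu\tr\hat A$, and a candidate $\hat w\in\cW$. How $\hat w$ is computed plays no role below. We set
\[
\Opt=\cR_{n,\la}(\hat w)-\min_\cW\cR_{n,\la}\ge0,\qquad
\Gamma=\cR_{n,\la}(\hat w)-\hat c,\qquad
\Gamma'=\cR_{n,\la}(\hat w)-\hat V .
\]
Here $\Gamma$ is the \emph{a posteriori error} of ADPR. Both $\Gamma$ and $\Gamma'$ can be computed from the output and, as in ADPR, they remain in the bound.

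\subsection{Guarantees}

\begin{theo}\label{thm:main}
Assume the conditions of Section~\ref{sec:cond}. Let $\la>0$, $\eps\in[0,\la]$ and $\tau\in(0,1)$, and take $\mu$ of order $(\log M/M)^{\ts/p}$. Set
\[
r_{M,\la}=\bigg(\frac1{\la(M/\log M)^{1/p}}\bigg)^{s-p/2},\qquad
B_{n,\la}=\la^{\ts}\big(\tr A_{n,\la}+|\cR_{n,\la}|_k\big),
\]
where $A_{n,\la}$ is the operator of condition \textup{(k-SoS)}. Then, with $C$ independent of $\la$, $n$ and $M$,
\begin{align}
\sup_\cW|\cR_{\eps}-\cR_\la|&\le C\la^\tau
&&\text{(Theorem~\ref{thm:bias}),}\label{eq:m1}\\
\sup_\cW|\cR_\la-\cR_{n,\la}|&\le\OP\Big(\frac1{\la\sqrt n}\Big)
&&\text{(Theorem~\ref{thm:stat}),}\label{eq:m2}\\
\Opt&\le\Gamma+\OP(B_{n,\la}\,r_{M,\la})
&&\text{(Theorem~\ref{thm:opt}).}\label{eq:m3}
\end{align}
For smooth embeddings, in particular linear ones, and $\la\le1$, we also have
\begin{equation}\label{eq:m4}
\Opt\le\Gamma'+\OP(r_{M,\la})\qquad\text{(Theorem~\ref{thm:smooth}).}
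\end{equation}
Finally, the excess risk satisfies
\begin{equation}\label{eq:m5}
0\le\cR_{\eps}(\hat w)-\cR^\star\le 2C\la^\tau+\OP\Big(\frac1{\la\sqrt n}\Big)+\Opt+\mathcal E_{\eps}.
\end{equation}
\end{theo}

\begin{proof}
Bounds \eqref{eq:m1}--\eqref{eq:m4} are proved in Section~\ref{sec:results}. For every $w\in\cW$, we have $\cR_{n,\la}(\hat w)-\cR_{n,\la}(w)\le\Opt$, hence
\[
\cR_{\eps}(\hat w)\le\cR_{\eps}(w)+2\sup_\cW|\cR_{\eps}-\cR_{n,\la}|+\Opt .
\]
Take the infimum over $w$ and apply \eqref{eq:m1} and \eqref{eq:m2}. The lower bound holds because a policy returns feasible solutions of \eqref{eq:hard}.
\end{proof}

\paragraph{Comparison with the original statement.}
ADPR state \eqref{eq:m1} with an extra polylogarithmic factor, and they write the last term of \eqref{eq:m3} as $\OP(r_{M,\la})$. The factor $B_{n,\la}$ is the constant that their k-SoS theorem puts inside this $\OP$. It is finite and independent of $M$, so for given $n$ and $\la$ their statement follows from ours.

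For a constant that is also uniform in $n$ and $\la$, ADPR treat only linear embeddings, through the estimate $B_{n,\la}=\mathcal O(1)$. Whenever that estimate holds, \eqref{eq:m3} gives their conclusion as well. It can fail, however (Remark~\ref{rem:trace}). Bound \eqref{eq:m4} gives the uniform rate without it, with the a posteriori error $\Gamma'=\Gamma+\mu\tr\hat A$. We do not know whether \eqref{eq:m4} always holds with $\Gamma$ in place of $\Gamma'$.

\section{Main results}\label{sec:results}

\subsection{The conditions}\label{sec:cond}
Besides the Gaussian law of $Z$, we use the following hypotheses, all of which the original proof uses.
\begin{description}
\item[(Part)] The cost $f^0$ is bounded, and the instances split into finitely many cells on which $\cY(x)$ is constant. In particular, $\omega$ and $\bar d$ are finite.
\item[(Lip)] For some $L>0$, all the maps $w\mapsto\psi_w(x)$ are $L$-Lipschitz.
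\item[(UW)] If $\eps=0$, then
$C_{0,\tau}:=\sup_{w\in\cW}\E\big[\big(\rho_X(\psi_w(X))/\sqrt{d(X)}\big)^{-\tau}\big]<\infty$.
Nothing is required if $\eps>0$.
\item[(k-SoS)] The set $\cW$ is the closure of a union of closed balls of a common radius $r>0$. Moreover, $\cR_{n,\la}\in C^k(\cW)$, and $\cR_{n,\la}-\min_\cW\cR_{n,\la}=q_{A_{n,\la}}$ for some $A_{n,\la}\succeq0$ of finite trace.
\end{description}
ADPR also assume that $\cR_{n,\la}\in C^{s+3}$ and that the risks at level $\eps$ attain their minima. We need neither.

\begin{lem}\label{lem:gauss}
For $\la>0$, the function $g_{\la,x}$ is smooth and $(\omega\sqrt{\bar d}/\la)$-Lipschitz. Its partial derivatives of order $j\ge1$ are bounded by $C_j\,\omega(\sqrt{\bar d}/\la)^j$.
\end{lem}

\begin{proof}
The function $g_{\la,x}-\inf f^0$ is the convolution of a $[0,\omega]$-valued function with the density $\varphi$ of $\mathcal N(0,t^2\mathrm{Id})$, where $t=\la/\sqrt{d(x)}$. Put the derivatives on $\varphi$. By scaling, $\|\partial^\alpha\varphi\|_{L^1}\le C_{|\alpha|}t^{-|\alpha|}$. For a unit vector $e$, $\|\partial_e\varphi\|_{L^1}=\sqrt{2/\pi}/t\le1/t$.
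\end{proof}

\subsection{Perturbation bias}

\begin{theo}\label{thm:bias}
Bound \eqref{eq:m1} holds with $C=\omega\,C_{0,\tau}$ if $\eps=0$, and with $C=\omega(\sqrt{\bar d}/\eps)^\tau$ if $\eps>0$.
\end{theo}

\begin{proof}
If $\eps=0$, then \eqref{eq:stable}, Markov's inequality and $\E|Z|^\tau\le1$ give
\begin{equation}\label{eq:markov}
|g_{\la,x}(\theta)-g_{0,x}(\theta)|\le\omega\,\PP\big(\la|Z|\ge\rho_x(\theta)\big)\le\omega\,\la^\tau\rho_x(\theta)^{-\tau}.
\end{equation}
If $\eps>0$, then $g_{\la,x}(\theta)=\E\, g_{\eps,x}\big(\theta+\sqrt{\la^2-\eps^2}\,Z\big)$, since the variances of independent Gaussians add. By Lemma~\ref{lem:gauss} and $\E|Z|\le1$,
\[
|g_{\la,x}(\theta)-g_{\eps,x}(\theta)|\le\omega\min\big(1,\la\sqrt{\bar d}/\eps\big)\le\omega\big(\la\sqrt{\bar d}/\eps\big)^\tau .
\]
In both cases, take $\theta=\psi_w(x)$ and average over the instance.
\end{proof}

\begin{remark}[Linear bias]
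The linear variant in ADPR follows in the same way. Suppose that, on each cell, $\psi_w(X)$ has a bounded density with bounded support, uniformly in $w$. The radius $\rho_x(\theta)$ is at least the distance from $\theta$ to the finitely many hyperplanes $(y-y')^\perp$. Hence $\PP(\rho_X(\psi_w(X))\le t)\le Ct$ on each cell. Taking $t=\la|Z|$, the first inequality in \eqref{eq:markov} yields $\sup_\cW|\cR_\la-\cR_0|\le C\omega\la$.
\end{remark}

\subsection{Control of the empirical process}\label{sec:stat}
We use the inequality of \citet{Hoeffding}: an average of $n$ i.i.d.\ variables with values in an interval of length $b$ deviates from its mean by more than $b\sqrt{t/(2n)}$ with probability at most $2e^{-t}$.

\begin{theo}\label{thm:stat}
Let $K=L\sqrt{\bar d}/\la$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\sup_\cW|\cR_{n,\la}-\cR_\la|\le 8\omega\sqrt{\frac{p\log(2+4KD)+\log(8/\delta)}{2n}} .
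\]
For bounded $\la$, the right-hand side is at most $C_\delta/(\la\sqrt n)$, which gives \eqref{eq:m2}.
\end{theo}

\begin{proof}
Let $S=\cR_{n,\la}-\cR_\la$ and $Q=1+2KD$. For $j\ge0$, let $\cW_j$ be a maximal $(2^{-j}/K)$-separated subset of $\cW$. Comparing volumes shows that it has at most $(2^jQ)^p$ points. For $v\in\cW_0$, put $I_0(v)=S(v)$. For $j\ge1$ and $v\in\cW_j$, choose $v'\in\cW_{j-1}$ with $|v-v'|\le2^{1-j}/K$, and put $I_j(v)=S(v)-S(v')$.

By Lemma~\ref{lem:gauss}, $w\mapsto g_{\la,x}(\psi_w(x))$ is $\omega K$-Lipschitz. So $I_j(v)$ is a centered average of i.i.d.\ variables lying in an interval of length $2^{2-j}\omega$. Take $t_j=p\log(2^jQ)+\log(2^{j+2}/\delta)$. Outside an event of probability at most $\sum_j2(2^jQ)^pe^{-t_j}=\delta$, we have $|I_j(v)|\le2^{2-j}\omega\sqrt{t_j/(2n)}$ for all $j$ and all $v\in\cW_j$. Summing increments then gives, on the dense set $\bigcup_j\cW_j$,
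\[
|S|\le8\omega\sum_{j\ge0}2^{-j-1}\sqrt{\frac{t_j}{2n}}\le8\omega\sqrt{\frac{t_1}{2n}} .
\]
The last step is Cauchy--Schwarz: $t_j$ is affine in $j$, and $\sum_j2^{-j-1}=\sum_jj2^{-j-1}=1$. Since $S$ is continuous, the bound holds on $\cW$.
\end{proof}

\subsection{Optimization error of kernel Sum-of-Squares}
The next lemma recovers the value of a function at one prescribed point from its values at the queries.

\begin{lem}\label{lem:point}
There are positive constants $N,\kappa,C_1$, depending only on $s$ and $\cW$, with the following property. Fix $w_0\in\cW$ and $0<\eta\le r$. With probability at least $1-Ne^{-\kappa M\eta^p}$, there are real weights $a_m$ such that $T(u)=u(w_0)-\sum_ma_mu(\tilde w_m)$ satisfies
\[
|T(u)|\le C_1\eta^k|u|_k\quad\text{for all }u\in C^k(\cW),\qquad
|T(u^2)|\le C_1\eta^{\ts}\|u\|_H^2\quad\text{for all }u\in H .
\]
\end{lem}

\begin{proof}
\emph{The weights.} Let $\Pi$ be the space of polynomials of degree at most $k$ on $\R^p$, and let $N=\dim\Pi$. Evaluations at points of the open unit ball span the dual of $\Pi$, so $N$ of them, at $v_1,\dots,v_N$ say, form a basis. By continuity of matrix inversion, they remain a basis when each $v_i$ moves in a small ball $U_i$ inside the unit ball. Moreover, evaluation at any point of the closed unit ball has uniformly bounded coordinates in all these bases.

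By (k-SoS) and compactness, $w_0$ lies in a closed ball of radius $r$ contained in $\cW$. Shrinking it towards $w_0$ gives a closed ball $B$ of radius $\eta$ with $w_0\in B\subset\cW$. Map the unit ball onto $B$ by a dilation and a translation. The image of each $U_i$ occupies a fraction at least $\kappa\eta^p$ of the volume of $\cW$. So, with the stated probability, each of the $N$ images contains a query. These $N$ queries carry weights, with $\sum_m|a_m|\le C$, for which $T$ vanishes on $\Pi$. All other weights are zero.

\emph{Smooth functions.} Subtract from $u$ its Taylor polynomial of degree $j-1$ at $w_0$, or nothing if $j=0$. Bounding the remainder on $B$ gives
\begin{equation}\label{eq:taylor}
|T(u)|\le C\eta^j|u|_j\qquad\text{for }u\in C^j(\cW),\quad 0\le j\le k+1 .
\end{equation}
The case $j=k$ is the first claim.

\emph{Squares.} Let $b(\xi)=\min(1,\eta|\xi|)^{k+1}$, and note that $b(\xi+\zeta)\le2^{k+1}(b(\xi)+b(\zeta))$. The cases $j=0$ and $j=k+1$ of \eqref{eq:taylor} give $|T(e^{i\langle\xi,\cdot\rangle})|\le Cb(\xi)$. Write $u$ as in \eqref{eq:sobolev}, with the minimizing $\hat u$. By Cauchy--Schwarz,
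\begin{align*}
|T(u^2)|&\le C\iint|\hat u(\xi)||\hat u(\zeta)|\,b(\xi+\zeta)\,d\xi\,d\zeta
\le C\int|\hat u|\,\int|\hat u|\,b\\
&\le C\|u\|_H^2\Big(\int\frac{d\xi}{(1+|\xi|^2)^s}\Big)^{1/2}\Big(\int\frac{b(\xi)^2}{|\xi|^{2s}}\,d\xi\Big)^{1/2}.
\end{align*}
Both integrals converge because $0<\ts<k+1$. By scaling, the second is a constant times $\eta^{2\ts}$.
\end{proof}

\begin{theo}\label{thm:opt}
There is a constant $C_0$, depending only on $s$ and $\cW$, with the following property. Fix the instances and $\delta\in(0,1)$. If $M\ge C_0\log(2/\delta)$ and $\mu\ge C_0(\log(2/\delta)/M)^{\ts/p}$, then, with probability at least $1-\delta$ over the queries,
\[
\Opt\le\Gamma+\mu\big(\tr A_{n,\la}+|\cR_{n,\la}|_k\big).
\]
\end{theo}

The penalty in Theorem~\ref{thm:main} is of order $\la^{\ts}r_{M,\la}$ and is admissible for large $M$, so \eqref{eq:m3} follows. For fixed $\delta$, a penalty of order $M^{-\ts/p}$ is already admissible.

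\begin{proof}
Write $R=\cR_{n,\la}$, and let $w_0$ be a minimizer of $R$, chosen before the queries are drawn. Take $\eta=(\log(N/\delta)/(\kappa M))^{1/p}$. If $C_0$ is large enough, then $\eta\le\min(1,r)$ and $\mu\ge2C_1\eta^{\ts}\ge2C_1\eta^k$. With probability at least $1-\delta$, Lemma~\ref{lem:point} provides $T$.

The function $q_{\hat A}+\hat c-R$ vanishes at every query, so $T$ returns its value at $w_0$. Since $q_{\hat A}(w_0)\ge0$, the lemma and \eqref{eq:sos} give
\begin{equation}\label{eq:key}
\hat c-R(w_0)\le T(q_{\hat A})+T(\hat c-R)\le\frac\mu2\tr\hat A+C_1\eta^k|R|_k .
\end{equation}
The pair $(R(w_0),A_{n,\la})$ is feasible in \eqref{eq:sdp}, so $\mu\tr\hat A\le\hat c-R(w_0)+\mu\tr A_{n,\la}$. Substituting this into \eqref{eq:key} yields $\hat c-R(w_0)\le\mu(\tr A_{n,\la}+|R|_k)$. Finally, $\Opt=\Gamma+\hat c-R(w_0)$.
\end{proof}

\subsection*{The case of smooth embeddings}
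Call the embedding \emph{smooth} if $w\mapsto\psi_w(x)$ is $C^k$ and its derivatives of orders $1,\dots,k$ are bounded uniformly in $w$ and $x$. A linear embedding $\psi_w(x)=\Phi_xw$ is smooth, because (Lip) bounds $\Phi_x$. The next result gives \eqref{eq:m4}. Its proof does not use the existence of $A_{n,\la}$.

\begin{theo}\label{thm:smooth}
Let the embedding be smooth and $\la\le1$. For $M$ and $\mu$ as in Theorem~\ref{thm:opt}, with probability at least $1-\delta$,
\[
\Opt\le\Gamma'+C\omega\,\la^{-\ts}\big(\log(2/\delta)/M\big)^{\ts/p},
\]
where $C$ depends only on $s$, $\cW$, $\bar d$ and the bounds on the derivatives of the embedding.
\end{theo}

\begin{proof}
Keep the notation of the previous proof. Lemma~\ref{lem:gauss} and the chain rule give $|R|_k\le C\omega\la^{-k}$, so \eqref{eq:key} gives $\hat V-R(w_0)\le C\omega(\eta/\la)^k$. Also, $\hat V\le\hat c\le R(\tilde w_1)\le R(w_0)+\omega$. Since $k\ge\ts$,
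\[
\Opt-\Gamma'=\hat V-R(w_0)\le C\omega\min(1,\eta/\la)^k\le C\omega(\eta/\la)^{\ts}.\qedhere
\]
\end{proof}

\begin{remark}[The trace can exceed order $\la^{-\ts}$]\label{rem:trace}
ADPR argue that $\tr A_{n,\la}=\mathcal O(\la^{-\ts})$ for linear embeddings. Consider a single instance with
\[
\cY=\{-1,1\}^2,\qquad f^0(y)=y_1y_2,\qquad \cW=[-1,1],\qquad \psi_w=(w,w),\qquad s=2 .
\]
Then $\cR_{n,\la}(w)=\erf(w/\la)^2$, so (k-SoS) holds. In any representation $\cR_{n,\la}=\sum_ju_j^2$, every $u_j$ vanishes at $0$. Since $H$ embeds in the Lipschitz functions, $|u_j(\la)|\le C\la\|u_j\|_H$ for $\la\le1$. Hence $\erf(1)^2\le C\la^2\tr A_{n,\la}$, whereas $\ts=3/2$. Thus $B_{n,\la}\to\infty$ as $\la\to0$.
\end{remark}

\end{document}
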